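\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
\right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf Sparse System Identification from a Single Trajectory:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Fattahi, Matni and Sojoudi on learning a sparse linear system from one trajectory. The theorem says that the Lasso finds the sparsity pattern of the system matrices, and estimates every entry accurately, after a time logarithmic in the dimension. Our proof consists of two elementary lemmas. The first handles the dependence between samples by Jensen's inequality, in place of the Hanson--Wright inequality. The second certifies the Lasso solution without inverting a sample covariance matrix. The argument needs no minimum-eigenvalue assumption and gives a smaller threshold on the length of the trajectory. We also show that two hypotheses of the theorem must be corrected from their printed form, and we adopt the forms on which its original proof relies.
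\end{abstract}

\section{Introduction}

In a power grid or a transportation network, each subsystem interacts with only a few others. A linear model of such a network is large but sparse, and one hopes to learn it from far fewer samples than it has states. Since the network cannot be restarted at will, the samples have to come from a single run, and they are therefore dependent.

Fattahi, Matni and Sojoudi~\cite{FMS}, extending work of Bento, Ibrahimi and Montanari~\cite{BIM}, showed that the Lasso succeeds in this setting. Their proof writes sample covariances as quadratic forms in the entire noise history, bounds the spectra of the resulting block matrices, and applies the Hanson--Wright inequality. It then imports a recovery criterion from~\cite{BIM}, and bounds the estimation error by a separate perturbation analysis of matrix inverses. We show that all of these steps can be avoided.

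\textbf{Main contributions:}
We prove the main theorem of~\cite{FMS} from two observations. First, once a sample covariance is expanded over pairs of lags, it is a scaled convex combination of sums of \emph{independent} variables. One application of Jensen's inequality then gives every concentration bound that is needed. Second, the assumptions on the population covariance can be read as inequalities for its action on sparse vectors. In that form they pass to the sample covariance by the triangle inequality, and they yield uniqueness, the support and the error bound together. Beyond basic probability and convexity, we use only the fact that a sum of independent sub-Gaussian variables is sub-Gaussian.

\textbf{Paper organization:}
Section~\ref{sec:problem} sets up the estimator. Section~\ref{sec:main} states the theorem, relates it and its proof to earlier work, and explains the two corrections. Section~\ref{sec:conclusion} concludes. The complete proof of the theorem is in Appendices~\ref{app:main} and~\ref{app:lemmas}. Appendix~\ref{app:examples}, which the proof does not use, contains the counterexamples to the printed statement.

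\noindent\textbf{Notation:}
We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and the maximum of the absolute values of the entries of a vector or matrix, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The spectral norm is $\vertiii{\cdot}$, and the largest absolute row sum is $\vertiii{\cdot}_\infty$. Index sets used as subscripts select subvectors and submatrices, and $M_{:j}$ is column $j$ of $M$. An empty vector or matrix has norm zero. The constants $c_0,\dots,c_3$ are positive and universal.

\section{Problem Statement}\label{sec:problem}

We observe the states $x(t)\in\mathbb{R}^n$ and inputs $u(t)\in\mathbb{R}^m$ of the system
\begin{equation}\label{eq:system}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)=K_0x(t)+v(t)
\end{equation}
from time $0$ to time $T$. The matrices $A$ and $B$ are unknown, $K_0$ is a stabilizing controller, $w$ is a disturbance, and $v$ is noise added to excite the system. Put
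\[
p=n+m\geq 2,\qquad
z(t)=\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\qquad
\xi(t)=\begin{bmatrix}w(t)\\v(t)\end{bmatrix},\qquad
\Psi^*=\begin{bmatrix}A&B\end{bmatrix}^\top .
\]
Let $X$, $Y$ and $W$ have rows $z(t)^\top$, $x(t+1)^\top$ and $w(t)^\top$ for $0\leq t<T$, so that $Y=X\Psi^*+W$. The estimator is the Lasso
\begin{equation}\label{eq:lasso}
\hat\Psi\in\arg\min_\Psi\ \frac1{2T}\|Y-X\Psi\|_F^2+\lambda\|\Psi\|_1 .
\end{equation}
The rows of $X$ depend on each other and on $W$, so the guarantees for independent designs~\cite{Wainwright} do not apply. Much of the analysis in~\cite{FMS} is spent on this dependence, which suggests the question:

\vspace{2mm}
{\it Can~\eqref{eq:lasso} be analyzed, with no loss in the bounds, using only sums of independent variables?}

\section{Main Results}\label{sec:main}

The answer is yes. We begin with the model of~\cite{FMS}.

\begin{definition}
The \textbf{sub-Gaussian norm} of a random variable $U$ is\footnote{The exponential is missing from the printed Definition~2 of~\cite{FMS}. The facts quoted there about the norm refer to the standard definition, which we use.}
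\[
\|U\|_\psi=\inf\{r>0:\ \E\exp(U^2/r^2)\leq2\}.
\]
\end{definition}

The variables $\xi_i(t)$, for $1\leq i\leq p$ and $t\in\mathbb{Z}$, are independent and centered. They satisfy $\|\xi_i(t)\|_\psi\leq\eta$, and their variances do not depend on $t$. With $F=A+BK_0$, stability is measured by constants $C\geq1$ and $0\leq\rho<1$ such that
\begin{equation}\label{eq:stable}
\max\left\{\vertiii{F^\tau},\ \vertiii{F^\tau B},\ \vertiii{K_0F^\tau},\ \vertiii{K_0F^\tau B}\right\}\leq C\rho^\tau
\qquad(\tau\geq0).
\end{equation}
We abbreviate $\kappa=C/(1-\rho)\geq1$. The system is in steady state, meaning that
\begin{equation}\label{eq:stationary}
x(t)=\sum_{r\geq1}\begin{bmatrix}F^{r-1}&F^{r-1}B\end{bmatrix}\xi(t-r).
\end{equation}
Hence $M^*=\E\{z(t)z(t)^\top\}$ is the same for all $t$. Let $\mA_j$ be the support of $\Psi^*_{:j}$, and let $k=\max_j|\mA_j|$.

\begin{assumption}\label{as:main}
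There are constants $0<\gamma<1$, $D_{\max}>0$ and $\Psi_{\min}>0$ such that, for every $j$, the matrix $M^*_{\mA_j\mA_j}$ is invertible and
\begin{itemize}
\item[A1] (Mutual incoherence)\quad $\vertiii{M^*_{\mA_j^c\mA_j}(M^*_{\mA_j\mA_j})^{-1}}_\infty\leq1-\gamma$;
\item[A3] (Bounded infinity norm)\quad $\vertiii{(M^*_{\mA_j\mA_j})^{-1}}_\infty\leq D_{\max}$;
\item[A4] (Nonzero gap)\quad $|\Psi^*_{ij}|\geq\Psi_{\min}$ for all $i\in\mA_j$.
\end{itemize}
\end{assumption}

The labels are those of~\cite{FMS}. Its condition A2, that $\lambda_{\min}(M^*_{\mA_j\mA_j})\geq C_{\min}$, will not be needed.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold, let $k\geq1$ and $0<\delta<1$, and suppose that
\begin{align}
\lambda&=c_1\cdot\frac{\kappa\eta^2}{\gamma}\sqrt{\frac{\log(p/\delta)}{T}},\label{eq:lambda}\\
T&\geq c_2\cdot\frac{\kappa^2\eta^4D_{\max}^2}{\gamma^2}\cdot
\max\left\{\kappa^2k^2,\ \frac1{\Psi_{\min}^2}\right\}\log(p/\delta).\label{eq:T}
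\end{align}
With probability at least $1-\delta$, both of the following are true.
\begin{itemize}
\item[1.] (Sparsity recovery) The minimizer $\hat\Psi$ in~\eqref{eq:lasso} is unique, and it has the same support and signs as $\Psi^*$.
\item[2.] (Entrywise error) It satisfies
\begin{equation}\label{eq:error}
\|\hat\Psi-\Psi^*\|_\infty\leq c_3\cdot\frac{\kappa D_{\max}\eta^2}{\gamma}\sqrt{\frac{\log(p/\delta)}{T}} .
\end{equation}
\end{itemize}
\end{theorem}

The choice~\eqref{eq:lambda} and the bound~\eqref{eq:error} are those of~\cite[Theorem~1]{FMS}. That theorem also assumes $k\geq2$, $D_{\max}\geq 1$ and $C_{\min},\Psi_{\min}\leq1$, and its threshold is printed as
\begin{equation}\label{eq:printed}
T\geq c_2\cdot\frac{\kappa^4D_{\max}^2}{\gamma^2C_{\min}^2\Psi_{\min}^2}\cdot k^2\log(p/\delta).
\end{equation}
For $\Psi_{\min}\leq1$, the right side of~\eqref{eq:T} is at most $\eta^4C_{\min}^2$ times the right side of~\eqref{eq:printed}. So Theorem~\ref{thm:main} applies under~\eqref{eq:printed} whenever $\eta^2C_{\min}\leq1$, and in particular when $\eta\leq1$. For arbitrary $\eta$ it applies once the right side of~\eqref{eq:printed} is multiplied by $\eta^4$. Section~\ref{sec:corrections} shows that this factor cannot be left out. Note also that~\eqref{eq:T} involves the maximum of $\kappa^2k^2$ and $\Psi_{\min}^{-2}$, where~\eqref{eq:printed} has their product.

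\begin{remark}\label{rem:gap}
Condition A4 enters only in the last line of the proof. Without it, for any $\Psi_{\min}>0$ in~\eqref{eq:T}, the minimizer is still unique, has no false positives, satisfies~\eqref{eq:error}, and detects every entry of magnitude at least $\Psi_{\min}$.
\end{remark}

\begin{remark}\label{rem:dependent}
The entries of $\xi(t)$ need not be independent of each other. The proof works unchanged if these vectors are centered and independent over time with a common covariance, $w(t)$ and $v(t)$ are uncorrelated, and $\|a^\top\xi(t)\|_\psi\leq\eta$ for all unit vectors $a$. The Hanson--Wright inequality fails for such vectors. For instance, if $\xi$ is a standard Gaussian vector multiplied by an independent fair $\{0,1\}$ variable, then $\|\xi\|_2^2$ fluctuates on the scale $p$, not $\sqrt p$.
\end{remark}

\subsection{Comparison to prior art}

The proof in~\cite{FMS} is the only earlier proof of the theorem that we know. It has eleven lemmas and two propositions. Like ours, it has a probabilistic part and a deterministic part, and each part has counterparts elsewhere in the literature.

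For the probabilistic part, the usual tool is the Hanson--Wright inequality~\cite{RV}, whose proof goes through decoupling and comparison with a Gaussian chaos. It underlies the deviation bounds of Basu and Michailidis~\cite{BM} for Gaussian autoregressions, and it is a main tool of the tutorial~\cite{Tutorial}. In steady state with sub-Gaussian noise, it must be extended to infinitely many variables. This is done by a limit in~\cite{FMS} and by truncation in~\cite{ZR}, and the infinite-dimensional form is still used in recent work~\cite{CZ}. Mendes and Lopes~\cite{ML} use the Beveridge--Nelson decomposition and mixingale bounds instead. They cover much more general noise, but lose logarithmic factors. Our Lemma~\ref{lem:conc} needs none of these tools. Its device, Jensen's inequality applied to a mixture of independent sums, is due to Hoeffding~\cite[Section~5]{Hoeffding} and was developed by Janson~\cite{Janson}. Expanding over pairs of lags is also a known way to bound moments of autocovariances; see Xiao and Wu~\cite{XW}. What we add is that the two combine, with weights given by the impulse response, to produce exactly the bounds required in~\cite{FMS}.

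For the deterministic part, \cite{FMS} relies on~\cite[Proposition~4.1]{BIM}. The proof of that result splits the sample version of the matrix in A1 into four terms and estimates them through the smallest eigenvalue. A second perturbation argument in~\cite{FMS} gives the error bound. Loh and Wainwright~\cite{LW} likewise compare sample inverses with population inverses. Our Lemma~\ref{lem:det} keeps the idea of solving the Lasso on the true support, which is the primal--dual witness method of Wainwright~\cite{Wainwright}, but it forms no sample inverse and uses no eigenvalue. Two of its ingredients have precedents. Lounici~\cite{Lounici} reads an $\ell_\infty$ bound directly from the optimality conditions, and van de Geer and B\"uhlmann~\cite{vdGB} transfer design conditions between entrywise close matrices.

\subsection{The noise level and the nonzero gap}\label{sec:corrections}

The printed Theorem~1 of~\cite{FMS} differs in two places from what its proof uses. First, the factor $\eta^4$ appears in the threshold of~\cite[Proposition~1]{FMS}, from which the theorem is derived, but not in~\eqref{eq:printed}. Second, A4 is printed as $\max_{i\in\mA_j}|\Psi^*_{ij}|\geq\Psi_{\min}$, whereas the criterion imported from~\cite{BIM} concerns the smallest nonzero entry. Both corrections are necessary.

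\begin{proposition}\label{prop:false}
Let $\lambda$ be given by~\eqref{eq:lambda}, and assume A1--A3. For every choice of $c_1$ and $c_2$, the guarantee of sparsity recovery fails in each of the following settings:
\begin{itemize}
\item[(i)] A4 holds, and $T$ is only required to satisfy~\eqref{eq:printed}. This remains so if the threshold is multiplied by $\eta^q$ for any fixed $q<4$.
\item[(ii)] The threshold in~\eqref{eq:printed} is multiplied by $\eta^4$, but A4 is taken in its printed form.
\end{itemize}
\end{proposition}
\begin{proof}
The examples are in Appendix~\ref{app:examples}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The guarantee of~\cite{FMS} for learning a sparse system from one trajectory follows from a Chernoff bound for independent sums, Jensen's inequality, and the optimality conditions of the Lasso. Stability is used only to make the impulse response summable. The same argument removes the eigenvalue assumption, lowers the required trajectory length, and allows dependence among the entries of the noise. We do not claim that the dependence of~\eqref{eq:T} on $k$ or $\kappa$ is optimal.

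\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Independent centered sub-Gaussian variables $U_1,\dots,U_p$ satisfy $\|\sum_iU_i\|_\psi^2\leq c_0^2\sum_i\|U_i\|_\psi^2$; see~\cite[Proposition~2.6.1]{Vershynin}. With $\sigma=c_0\eta$, this gives
\begin{equation}\label{eq:subg}
\E\exp\left((a^\top\xi(t))^2/\sigma^2\right)\leq2\qquad\text{whenever }\|a\|_2=1 .
\end{equation}
For deterministic vectors $a_r\in\mathbb{R}^p$, call $y(t)=\sum_{r\geq0}a_r^\top\xi(t-r)$ a \emph{signal of gain} $\sum_{r\geq 0}\|a_r\|_2$. The first lemma bounds the sample covariance of two signals.

\begin{lemma}\label{lem:conc}
Let $y$ and $y'$ be signals of finite gains $\alpha$ and $\beta$. Then $\E|y(t)y'(t)|\leq\sigma^2\alpha\beta$, and for $0<\theta\leq1$,
\[
\mathbb{P}\left(\left|\frac1T\sum_{t=0}^{T-1}\Big(y(t)y'(t)-\E\{y(t)y'(t)\}\Big)\right|>4\sigma^2\alpha\beta\,\theta\right)\leq2\exp(-T\theta^2).
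\]
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:conc}.
\end{proof}

The second lemma is deterministic. It is stated in terms of $M=X^\top X/T$ and $G=X^\top W/T$.

\begin{lemma}\label{lem:det}
Suppose that A1 and A3 hold, that $\lambda>0$, and that
\begin{equation}\label{eq:good}
\|G\|_\infty\leq\frac{\gamma\lambda}{4},\qquad \|M-M^*\|_\infty\leq\frac{\gamma}{4kD_{\max}} .
\end{equation}
Then the minimizer $\hat\Psi$ in~\eqref{eq:lasso} is unique, it vanishes wherever $\Psi^*$ does, and $\|\hat\Psi-\Psi^*\|_\infty\leq2D_{\max}\lambda$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:det}.
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:main}:}
Take $c_1=96c_0^2$, $c_2=9c_1^2$ and $c_3=2c_1$, and put $\theta=2\sqrt{\log(p/\delta)/T}$. Given~\eqref{eq:lambda}, condition~\eqref{eq:T} says that $3D_{\max}\lambda\leq\min\{1/(\kappa k),\Psi_{\min}\}$. Therefore
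\begin{equation}\label{eq:levels}
12\sigma^2\kappa\theta=\frac{\gamma\lambda}4,\qquad
36\sigma^2\kappa^2\theta=\frac{3\kappa\gamma\lambda}4\leq\frac{\gamma}{4kD_{\max}} .
\end{equation}

By~\eqref{eq:system}, \eqref{eq:stable} and~\eqref{eq:stationary}, each $x_i$ is a signal of gain at most $2\kappa$, and each $u_i$ is a signal of gain at most $1+2\kappa$. So every $z_i$ has gain at most $3\kappa$, while every $w_j$ has gain $1$. In particular, Lemma~\ref{lem:conc} gives $\|M^*\|_\infty\leq9\sigma^2\kappa^2$. On the other hand, A3 and a diagonal entry of the identity $(M^*_{\mA_j\mA_j})^{-1}M^*_{\mA_j\mA_j}=I$ give $1\leq D_{\max}\|M^*\|_\infty$. Hence~\eqref{eq:levels} forces $\theta\leq1$.

We have $\E M=M^*$, and $\E G=0$ because $w(t)$ is uncorrelated with $z(t)$. Apply Lemma~\ref{lem:conc} to the pairs $(z_i,w_j)$ and $(z_i,z_l)$, of which there are at most $2p^2$. By~\eqref{eq:levels}, the bounds~\eqref{eq:good} hold except with probability $4p^2(\delta/p)^4\leq\delta$. When they hold, Lemma~\ref{lem:det} gives uniqueness, the absence of false positives, and~\eqref{eq:error}. Finally, $2D_{\max}\lambda<\Psi_{\min}$, so by A4 every nonzero entry keeps its sign.\qed

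\section{Proof of Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

We may assume $\alpha,\beta>0$. Write the coefficients of $y$ and $y'$ as $\alpha_ra_r$ and $\beta_sb_s$, where $a_r,b_s$ are unit vectors and the weights $\alpha_r,\beta_s\geq0$ sum to $\alpha$ and $\beta$, respectively. Then
\begin{equation}\label{eq:lags}
y(t)y'(t)=\sigma^2\sum_{r,s\geq0}\alpha_r\beta_s\,\zeta_{rs}(t),\qquad
\zeta_{rs}(t)=\frac{a_r^\top\xi(t-r)}{\sigma}\cdot\frac{b_s^\top\xi(t-s)}{\sigma}.
\end{equation}
Let $\zeta$ be any of the $\zeta_{rs}(t)$. Since $e^{|UV|}\leq(e^{U^2}+e^{V^2})/2$, the bound~\eqref{eq:subg} gives $\E e^{|\zeta|}\leq2$, and so $\E|\zeta|\leq1$. Thus the series~\eqref{eq:lags} converges absolutely, almost surely and in $L^1$, and the first claim follows. As $\theta\leq1$, the exponential series gives $e^{\pm\theta\zeta}\leq1\pm\theta\zeta+\theta^2(e^{|\zeta|}-1)$. Hence
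\begin{equation}\label{eq:mgf}
\E e^{\pm\theta(\zeta-\E\zeta)}\leq e^{\mp\theta\E\zeta}\,(1\pm\theta\E\zeta+\theta^2)\leq e^{\theta^2}.
\end{equation}

Fix $r$ and $s$. Split the times $0,\dots,T-1$ into two classes by the parity of $\lfloor t/|r-s|\rfloor$; if $r=s$, split them arbitrarily. No two distinct times in a class differ by $|r-s|$. Within a class, the sets $\{t-r,t-s\}$ are therefore pairwise disjoint, and the variables $\zeta_{rs}(t)$ are independent. Let $S_{rs\ell}$ be the sum of $\zeta_{rs}(t)-\E\zeta_{rs}(t)$ over class $\ell\in\{0,1\}$. By~\eqref{eq:mgf}, $\E e^{\pm\theta S_{rs\ell}}\leq e^{T\theta^2}$.

Now~\eqref{eq:lags} shows that
\[
S:=\frac1{2\sigma^2\alpha\beta}\sum_{t=0}^{T-1}\Big(y(t)y'(t)-\E\{y(t)y'(t)\}\Big)
=\sum_{r,s,\ell}\frac{\alpha_r\beta_s}{2\alpha\beta}\,S_{rs\ell}.
\]
The weights on the right sum to one, so Jensen's inequality gives $\E e^{\pm\theta S}\leq e^{T\theta^2}$. By Markov's inequality, $\mathbb{P}(|S|>2T\theta)\leq2e^{-T\theta^2}$.\qed

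\subsection{Proof of Lemma~\ref{lem:det}}\label{app:det}

Problem~\eqref{eq:lasso} separates over columns. Fix $j$, and write $\mA=\mA_j$, $\epsilon=\gamma/4$ and
\[
f(\phi)=\frac1{2T}\|Y_{:j}-X\phi\|_2^2+\lambda\|\phi\|_1 .
\]
Let $\Delta$ be any vector supported on $\mA$, and put $h(\Delta)=\|(M^*\Delta)_{\mA}\|_\infty$. Since $\Delta_{\mA}=(M^*_{\mA\mA})^{-1}(M^*\Delta)_{\mA}$, conditions A3 and A1 give
\begin{equation}\label{eq:population}
\|\Delta\|_\infty\leq D_{\max}h(\Delta),\qquad \|(M^*\Delta)_{\mA^c}\|_\infty\leq(1-4\epsilon)h(\Delta).
\end{equation}
By the first inequality and~\eqref{eq:good}, $\|(M-M^*)\Delta\|_\infty\leq k\|M-M^*\|_\infty\|\Delta\|_\infty\leq\epsilon h(\Delta)$. The triangle inequality now yields
\begin{equation}\label{eq:sample}
\|(M\Delta)_{\mA}\|_\infty\geq(1-\epsilon)h(\Delta),\qquad \|(M\Delta)_{\mA^c}\|_\infty\leq(1-3\epsilon)h(\Delta).
\end{equation}

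Let $\hat\phi$ minimize $f$ among the vectors supported on $\mA$; it exists because $f$ is continuous and coercive. Take $\Delta=\hat\phi-\Psi^*_{:j}$ and $g=X^\top(Y_{:j}-X\hat\phi)/T=G_{:j}-M\Delta$. Optimality means that $|g_i|\leq\lambda$ and $g_i\hat\phi_i=\lambda|\hat\phi_i|$ for $i\in\mA$. Thus $\|(M\Delta)_{\mA}\|_\infty\leq(1+\epsilon)\lambda$, and~\eqref{eq:sample} gives
\begin{equation}\label{eq:witness}
h(\Delta)\leq\frac{1+\epsilon}{1-\epsilon}\,\lambda\leq2\lambda,\qquad
\|g_{\mA^c}\|_\infty\leq\epsilon\lambda+\frac{(1-3\epsilon)(1+\epsilon)}{1-\epsilon}\,\lambda<\lambda .
\end{equation}
The last step uses $(1-3\epsilon)(1+\epsilon)<(1-\epsilon)^2$. By~\eqref{eq:population}, $\|\Delta\|_\infty\leq2D_{\max}\lambda$.

It remains to see that $\hat\phi$ is the only minimizer of $f$ on $\mathbb{R}^p$. Expanding the square and using $g^\top\hat\phi=\lambda\|\hat\phi\|_1$, we obtain
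\[
f(\phi)-f(\hat\phi)=\frac1{2T}\|X(\phi-\hat\phi)\|_2^2+\sum_{i=1}^p\big(\lambda|\phi_i|-g_i\phi_i\big).
\]
Every term on the right is nonnegative, so $\hat\phi$ is a minimizer. If all of them vanish, then $M(\phi-\hat\phi)=0$, and $\phi$ is supported on $\mA$ by the strict inequality in~\eqref{eq:witness}. Applying~\eqref{eq:sample} and then~\eqref{eq:population} to $\phi-\hat\phi$ gives $\phi=\hat\phi$.\qed

\section{Proof of Proposition~\ref{prop:false}}\label{app:examples}

Take $n=1$, $m=3$, $A=0$, $K_0=0$ and $\delta=1/4$. Let $v(t)$ be standard Gaussian, and let $w(t)$ have variance one. Then $M^*=\operatorname{diag}(1+\|B\|_2^2,1,1,1)$. For each $B$ below we have $k=2$, and we may take $\gamma=1/2$, $C_{\min}=D_{\max}=1$, $\rho=0$ and $C=\|B\|_2\in[1,\sqrt2]$.

(i) Let $B=\begin{bmatrix}1&1&0\end{bmatrix}$, so that $\Psi_{\min}=1$. Let $w(t)$ equal $a$ or $-a$ with probability $1/(2a^2)$ each, and $0$ otherwise. For large $a$ we have $\eta=a/\sqrt{\log(1+a^2)}$, which tends to infinity. Comparing the objective at $\hat\Psi$ and at $0$ gives $\lambda\|\hat\Psi\|_1\leq\hat\Psi^\top X^\top Y/T$. If $\hat\Psi$ has the correct support, it follows that
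\[
\lambda\leq\sum_{i=1}^2\frac1T\sum_{t=0}^{T-1}|v_i(t)x(t+1)| .
\]
By Cauchy--Schwarz, the right side has mean at most $2\sqrt3$. So recovery has probability at most $2\sqrt3/\lambda$. In view of~\eqref{eq:lambda}, probability $3/4$ requires $T\geq c\eta^4$, where $c>0$ depends only on $c_1$. The right side of~\eqref{eq:printed} does not depend on $a$, and the claim follows.

(ii) Let $w(t)$ be standard Gaussian, and compare $B=\begin{bmatrix}1&b&0\end{bmatrix}$ with $B=\begin{bmatrix}1&0&b\end{bmatrix}$ for $0<b\leq1$. Both systems satisfy the printed A4 with $\Psi_{\min}=1$, and they have the same $\lambda$. A single $T$ meets the threshold for all $b$. As $b\to0$, the two trajectories are centered Gaussian vectors whose covariances tend to the same nonsingular matrix, so the total variation distance between their laws tends to zero. The two supports differ, and so for small $b$ they cannot each be recovered with probability $3/4$.\qed

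\end{document}
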